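# The strength of partition inequalities and lifted facets for the group Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira and de Oliveira Filho obtained facets of the group Steiner tree polyhedron in two ways: from partitions of the vertex set, and by lifting from contracted graphs. We show how far each method can go. When groups have at most $s$ vertices, the worst-case integrality gap of the partition formulation is exactly $2s$, with no root assumed. Moreover, if each of its partitions cuts at least $12st$ edges, then there are $t$ edge-disjoint group Steiner trees, and the linear dependence on $s$ is necessary. For lifting, we consider trees with a root and $k$ further groups. For fixed $\varepsilon>0$, all valid inequalities with at most $k^{1-\varepsilon}$ nonzero coefficients on each path from the root still leave a gap of $\Omega(\log^2k)$. They include every lifted set-covering facet. The exponent is optimal, since allowing $2k$ nonzero coefficients on each such path leaves a gap of at most 2.

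*Keywords:* Group Steiner tree; Polyhedral combinatorics; Integrality gap; Tree packing

## 1. Introduction

An instance of the group Steiner tree problem has a graph $G=(V,E)$, costs $c\colon E\to\mathbb R_+$ and a collection $\mathscr R$ of nonempty subsets of $V$, called *groups*. A set of vertices *covers* $\mathscr R$ if it meets every group. An *$\mathscr R$-tree* is a subtree of $G$ whose vertex set covers $\mathscr R$, and we seek the least cost $\operatorname{opt}(c)$ of such a tree. The instance is *rooted* if some group is a single vertex $r$.

Ferreira and de Oliveira Filho [3] studied the dominant of the convex hull of the $\mathscr R$-trees. They showed that the minimal $\mathscr R$-trees are blocked by certain partitions of $V$, and that the minimal such partitions give facets. They also proved that facets can be lifted from contractions of $G$, and used this to import the facets of the set-covering polyhedron when $G$ is a tree. They did not bound the integrality gap left by either family.

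For groups of at most $s$ vertices, Slavík [11] obtained a $2s$-approximation by rounding a linear program. In a rooted cut relaxation this factor is easy to explain: each group has a vertex that receives flow at least $1/s$ from the root. The partition formulation has no root, and we shall see that its value can be smaller than that of the best rooted cut relaxation by a factor $\Omega(\log s)$.

The corresponding packing question for ordinary Steiner trees is well studied. Kriesell [9] conjectured that a $2t$-edge-connected set of terminals is spanned by $t$ edge-disjoint trees. Lau [10] proved this with a larger constant, which was reduced by West and Wu [12] and by DeVos et al. [1]. These results apply directly to rooted instances with small groups. Without a root, different trees may have to lie in different parts of the graph.

On rooted trees of height $h$ with $k$ groups, the rounding of Garg et al. [4] bounds the gap of the cut relaxation by $O(h\log k)$. Halperin et al. [7] proved a lower bound of $\Omega(\log^2k)$. There are also hardness results [8,13] and lower bounds on the size of relaxations [13]. None of these limits the lifted set-covering facets, which may be exponentially many and which already solve an $\mathscr{NP}$-hard problem exactly on stars. Inequalities with few nonzero coefficients in total were studied for general polytopes by Dey et al. [2], but a lifted set-covering facet may involve almost every edge.

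In this paper, we determine the exact worst-case gap of the partition formulation in terms of the group size, and we extend the Steiner tree packing theorems to unrooted instances (Section 2). We then prove that, on rooted trees, lifting leaves a gap of $\Omega(\log^2k)$ unless the contracted trees may have height $k^{1-o(1)}$ (Section 3). Section 4 draws consequences for the extended formulations of [3].

## 2. The partition inequalities

We follow the notation of [3] and allow parallel edges. As in that paper, no vertex belongs to every group. Let

$$P^\uparrow:=\operatorname{conv.hull}\{\chi^{E(T)}: T\text{ an }\mathscr R\text{-tree}\}+\mathbb R_+^E .$$

The *gap* of a relaxation $Q\supseteq P^\uparrow$ is the supremum of $\operatorname{opt}(c)/\min\{c^\top x:x\in Q\}$ over nonnegative costs $c$ with $\operatorname{opt}(c)>0$.

An *$\mathscr R$-partition* is a partition $\mathscr S$ of $V$ in which no part covers $\mathscr R$. We write $\Delta(\mathscr S)$ for the set of edges between different parts. For $x\in\mathbb R^E_+$, let $\tau(x)$ be the minimum of $x(\Delta(\mathscr S))$ over all $\mathscr R$-partitions. The partition formulation is

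$$P_1:=\{x\in\mathbb R_+^E:\tau(x)\geqslant1\}.$$

### 2.1. A decomposition theorem

A set $Z\subseteq U$ is *$\lambda$-connected in $G[U]$* if every cut of $G[U]$ separating two vertices of $Z$ has $x$-weight at least $\lambda$. A large value of $\tau(x)$ need not come from one highly connected covering set. It always comes from several such sets in disjoint regions, and no loss is incurred in separating the regions.

**Theorem 1.** *Suppose every group has at most $s$ vertices, and let $x\in\mathbb R_+^E$. There are pairwise disjoint sets $U_1,\dots,U_p\subseteq V$, sets $Z_j\subseteq U_j$ covering $\mathscr R$, and numbers $\lambda_j\geqslant0$ such that $Z_j$ is $\lambda_j$-connected in $G[U_j]$ and*

$$\lambda_1+\dots+\lambda_p\geqslant\tau(x)/s. \tag{1}$$

**Proof.** We use induction on $s$. Put $\lambda:=\tau(x)/s$. If $\lambda=0$, take $U_1=Z_1=V$ and $\lambda_1=0$. So assume $\lambda>0$.

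Suppose first that $V$ has a partition $(A,B)$ such that both $A$ and $B$ cover $\mathscr R$ and $x(\delta(A))<\lambda$. This cannot happen when $s=1$. Intersecting the groups with $A$ and with $B$ gives instances on $G[A]$ and $G[B]$. Their groups are nonempty and have at most $s-1$ vertices.

Let $\tau_A$ and $\tau_B$ be the values of $\tau$ in these instances. Optimal partitions of $A$ and $B$ together form an $\mathscr R$-partition of $V$, so

$$\tau_A+\tau_B\geqslant\tau(x)-x(\delta(A))\geqslant(s-1)\lambda .$$

Apply the induction hypothesis on both sides. The resulting numbers sum to at least $(\tau_A+\tau_B)/(s-1)\geqslant\lambda$, as required.

Now suppose there is no such partition. A cut of weight less than $\lambda$ then has at most one covering side. It also has at least one, since otherwise it would be an $\mathscr R$-partition of weight less than $\tau(x)$.

Take a Gomory–Hu tree [6] for the weights $x$, and contract its edges of value at least $\lambda$. Each node of the resulting tree is a set that is $\lambda$-connected in $G$. Each remaining edge defines a cut of weight less than $\lambda$, and we direct it towards the covering side. Some node $Z$ has no outgoing edge. The branches at $Z$ partition $V\setminus Z$ into non-covering sets $B_1,\dots,B_q$ with $x(\delta(B_i))<\lambda$.

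We claim that $Z$ covers $\mathscr R$. Suppose it misses a group $R$. At most $s$ of the sets $B_i$ meet $R$, and the complement of their union misses $R$. These sets and that complement form an $\mathscr R$-partition of weight less than $s\lambda=\tau(x)$, a contradiction. Hence we may take $U_1=V$, $Z_1=Z$ and $\lambda_1=\lambda$. □

### 2.2. The integrality gap

The extremal examples come from one construction. Let $G_0$ be a graph in which a set $Z$, with $|Z|\geqslant2$, is $\lambda$-edge-connected, and fix $r\in Z$. Take $N\geqslant s$ copies of $G_0$ and identify their copies of $r$. The groups are $\{r\}$ and all sets obtained by choosing $s$ different copies and one vertex of $Z\setminus\{r\}$ in each. Call this instance $I(G_0,Z,s,N)$.

**Lemma 2.** *In $I(G_0,Z,s,N)$:*

(i) *every non-covering set $S$ containing $r$ has $|\delta(S)|\geqslant s\lambda$, and hence every $\mathscr R$-partition cuts at least $s\lambda$ edges;*

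(ii) *in all but at most $s-1$ copies, an $\mathscr R$-tree restricts to a tree containing that copy of $Z$.*

**Proof.** The set $S$ misses a group, so it separates $r$ from a vertex of $Z$ in each of $s$ copies. This gives (i). An $\mathscr R$-tree contains $r$, so its restriction to each copy is connected. If it missed a vertex of $Z$ in $s$ copies, it would miss a group. This gives (ii). □

**Theorem 3.** *For every $s\geqslant1$, the supremum of the gap of $P_1$ over instances with groups of at most $s$ vertices is exactly $2s$.*

**Proof.** We use the standard bound for the Steiner cut relaxation [5]: if $Z$ is $\lambda$-connected with respect to $x$ and $\lambda>0$, then some tree containing $Z$ costs at most $2c^\top x/\lambda$.

Let $x\in P_1$ and apply Theorem 1. Every tree containing $Z_j$ is an $\mathscr R$-tree, so

$$\lambda_j\operatorname{opt}(c)\leqslant2\sum_{e\in E(G[U_j])}c(e)x(e).$$

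Summing over $j$ and using (1) gives $\operatorname{opt}(c)\leqslant2s\,c^\top x$.

For the lower bound, let $G_0$ be a cycle on $n$ vertices, let $Z=V(G_0)$, and give $I(G_0,Z,s,N)$ unit costs. By Lemma 2, the vector with all entries $1/(2s)$ lies in $P_1$, and $\operatorname{opt}(c)\geqslant(N-s+1)(n-1)$. The vector costs $Nn/(2s)$, so the ratio tends to $2s$ as $n$ and $N$ grow. □

### 2.3. Edge-disjoint trees

Let $\tau$ be the least number of edges cut by an $\mathscr R$-partition, and let $\nu$ be the largest number of edge-disjoint $\mathscr R$-trees. Clearly $\nu\leqslant\tau$, and $\nu=0$ implies $\tau=0$. Denote by $\kappa(s)$ the supremum of $\tau/\nu$ over instances with $\nu\geqslant1$ and groups of at most $s$ vertices.

For $s=1$, the number $\tau$ is the edge-connectivity of the terminal set. West and Wu [12] proved that a $6.5t$-edge-connected set is contained in each of $t$ edge-disjoint trees. Thus $\tau<6.5(\nu+1)$, and since $\tau$ is an integer, $\kappa(1)\leqslant12$. The graph $K_{3,3}$ is 3-edge-connected and has too few edges for two disjoint spanning trees, so $\kappa(1)\geqslant3$. Kriesell's conjecture would give $\kappa(1)=3$.

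**Theorem 4.** *For every $s\geqslant1$ we have $\kappa(s)=s\,\kappa(1)$. In particular, if groups have at most $s$ vertices, then*

$$\nu\leqslant\tau\leqslant12s\,\nu .$$

**Proof.** Apply Theorem 1 to the all-ones vector. In $G[U_j]$ there are at least $\lambda_j/\kappa(1)$ edge-disjoint trees containing $Z_j$. The sets $U_j$ are disjoint, so $\nu\geqslant\tau/(s\,\kappa(1))$.

Conversely, let $Z$ have edge-connectivity $\lambda$ in $G_0$, and let $t\geqslant1$ be the largest number of edge-disjoint trees containing $Z$. Consider $I(G_0,Z,s,N)$ with $N>(t+1)s$. By Lemma 2(i), $\tau\geqslant s\lambda$. If there were $t+1$ edge-disjoint $\mathscr R$-trees, Lemma 2(ii) would give a copy in which all of them contain $Z$. Hence $1\leqslant\nu\leqslant t$, and $\tau/\nu\geqslant s\lambda/t$. □

Theorem 3 and Kriesell's conjecture might suggest that $\tau\geqslant2st$ always yields $t$ edge-disjoint trees. This is false, at least for disconnected graphs.

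**Proposition 5.** *For $1\leqslant t\leqslant s$ there is an instance with groups of at most $s$ vertices, $\nu=t$ and $\tau\geqslant3t(s-t+1)$.*

**Proof.** Take $t$ disjoint copies of $I(K_{3,3},V(K_{3,3}),s-t+1,2s+1)$, with roots $r_1,\dots,r_t$. As above, each copy has $\nu=1$ and $\tau\geqslant3(s-t+1)$. Add to each group of copy $j$ all roots $r_i$ with $i\neq j$.

A subset of copy $j$ covers the new collection exactly when it covers the original groups of that copy. So $\nu=t$, and every $\mathscr R$-partition cuts at least $3(s-t+1)$ edges in each copy. □

For example, $s=18$ and $t=3$ give $\tau\geqslant2s\cdot4$, but only three disjoint trees.

## 3. Lifted facets on trees

In this section $G$ is a tree, and the groups are $\{r\},R_1,\dots,R_k$. The *depth* of an inequality $a^\top x\geqslant\beta$ is the largest number of edges with $a(e)\neq0$ on a path starting at $r$. Let

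$$Q_d:=\{x\in\mathbb R_+^E: x\text{ satisfies every inequality of depth at most }d\text{ that is valid for }P^\uparrow\}.$$

There is no restriction on the coefficients, on the total size of the support, or on the number of inequalities.

Lifting by [3, Theorem 5] puts coefficient zero on the contracted edges. A facet lifted from a contraction of height at most $d$ therefore has depth at most $d$. The set-covering facets of [3] are lifted from stars, so they have depth at most 2, wherever the center of the star is.

Also $Q_1\subseteq P_1$. Indeed, given an $\mathscr R$-partition $\mathscr S$, let $S$ be the component of $G-\Delta(\mathscr S)$ containing $r$. The inequality $x(\delta(S))\geqslant1$ is valid, has depth 1 and implies $x(\Delta(\mathscr S))\geqslant1$.

### 3.1. Linear depth suffices

**Proposition 6.** *If $d>k$, then the gap of $Q_d$ is at most $d/(d-k)$.*

**Proof.** Let $z:=\operatorname{opt}(c)>0$ and $g:=z/d$. Choose $\theta$ uniformly in $(0,g]$, and mark the numbers $\theta+jg$ for $0\leqslant j<d$. Let $\ell(v)$ be the distance from $r$ to $v$. For an edge $uv$ with parent $u$, let $a(uv)$ be $g$ times the number of marks in $(\ell(u),\ell(v)]$. Then $\mathbb E\,a(e)\leqslant c(e)$, and a path from $r$ has at most $d$ edges with $a(e)\neq0$.

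We claim that $a^\top x\geqslant z-kg$ is valid for every $\theta$. Let $T$ be a minimal $\mathscr R$-tree. If it has a vertex $v$ with $\ell(v)\geqslant z$, then $a(T)\geqslant z$. Otherwise, split $T$ into at most $k$ edge-disjoint descending paths, one for each leaf other than $r$. Each such path $P$ has $a(P)\geqslant c(P)-g$, which proves the claim.

Taking expectations gives $c^\top x\geqslant z(1-k/d)$ for all $x\in Q_d$. □

### 3.2. Smaller depth does not

We need an estimate of the kind that underlies the lower bound of Halperin et al. [7]. We include a proof for completeness.

**Lemma 7.** *Let $T$ be a rooted tree of height at most $h$, where $h\geqslant1$. Give an edge entering a vertex at distance $j$ from the root the weight $2^{1-j}$, and let $w(T)$ be the total weight. Keep each edge independently with probability $1/2$. Let $e^{-q(T)}$ be the probability that no path of $h$ kept edges starts at the root. Then*

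$$q(T)\leqslant\frac{4w(T)}{(h+1)^2}.$$

**Proof.** For $h=1$ we have $q(T)=w(T)\ln2$. For $h\geqslant2$, let $T_i$ be the subtrees at the children of the root, each taken with parameter $h-1$. Then

$$w(T)=\sum_i\Bigl(1+\frac{w(T_i)}2\Bigr),\qquad q(T)=\sum_i\psi(q(T_i)),\qquad\text{where }\psi(u):=-\ln\frac{1+e^{-u}}2 .$$

For $0<\eta<1$, concavity of the logarithm, with weights $(1\pm\eta)/2$, gives

$$\psi(u)\leqslant\frac{1-\eta}2u+\frac{1+\eta}2\ln(1+\eta)+\frac{1-\eta}2\ln(1-\eta)\leqslant\frac{1-\eta}2u+\eta^2 .$$

Choose $1-\eta=h^2/(h+1)^2$, so that $\eta\leqslant2/(h+1)$. By induction,

$$\psi(q(T_i))\leqslant\frac4{(h+1)^2}\Bigl(1+\frac{w(T_i)}2\Bigr).$$

Summing over $i$ finishes the proof. □

Our instance consists of two trees sharing the root. The first is a random tree as in [7], with an extra top level that lets any small family of groups be served along disjoint routes. The second is too expensive to help an $\mathscr R$-tree. However, any inequality of small depth gives coefficient zero to enough of its edges to reach all but a small family of groups.

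**Theorem 8.** *There is a constant $\gamma>0$ with the following property. For all sufficiently large $k$ and every integer $d\geqslant1$ with $(d+1)(2\log_2k)^6\leqslant k$, there is a tree with groups $\{r\},R_1,\dots,R_k$ on which $Q_d$ has gap at least $\gamma\log^2(k/d)$. The tree has height $O(d+\log k)$.*

**Proof.** Put $D:=d+1$, and let $H$ be the largest integer with $D\,2^{6H}\leqslant k$. Set

$$m:=2^H,\qquad K:=Dm^2,\qquad b:=Dk^2 .$$

The hypothesis gives $m>\log_2k$. Thus $H\to\infty$ with $k$, and we have $D<2^m$ and $\ln b=O(m)$. Also $H=\Omega(\log(k/d))$.

*The instance.* The tree $G$ is the union of two complete $b$-ary trees $A$ and $B$ that share only their root $r$.

- The tree $A$ has $H+1$ levels of edges, numbered $0,\dots,H$ from the root. An edge of level $j$ costs $2^{-j}$.
- The tree $B$ has $D$ levels of edges, numbered $1,\dots,D$. Each of its edges costs $m^2$.

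The groups $R_1,\dots,R_k$ are random, and all choices below are independent. An edge of $A$ is *open for $i$* with probability $1/(2K)$ if it has level 0, and with probability $1/2$ otherwise. A leaf of $A$ belongs to $R_i$ if its whole path to $r$ is open for $i$. Each vertex of $B$ other than $r$ belongs to $R_i$ with probability $1/(Dm)$.

We claim that the following hold with probability tending to 1.

(a) For every set $I$ of at most $K$ indices and every $i\in I$, at least $b/(8K)$ edges of level 0 are open for $i$ and for no other member of $I$.

(b) For every $i$, every non-leaf vertex $v\neq r$ of $A$ has at least $(1-1/H)b/2$ child edges open for $i$.

(c) For every non-leaf vertex $v$ of $B$ and every set $I$ of $K$ indices, fewer than $b/D$ children of $v$ in $B$ lie outside $\bigcup_{i\in I}R_i$.

(d) Every $\mathscr R$-tree costs more than $KH^3/16$.

In (a), each edge qualifies with probability at least $1/(4K)$. By the Chernoff bound, one requirement of (a) fails with probability at most $e^{-b/(32K)}$, and one requirement of (b) with probability at most $e^{-b/(4H^2)}$. In (c), a child lies outside the union with probability at most $e^{-m}$. So one requirement of (c) fails with probability at most

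$$\binom b{b/D}e^{-mb/D}\leqslant(eDe^{-m})^{b/D}\leqslant e^{-b/D}.$$

All three bounds are at most $\exp(-Dm^{10}/32)$, and there are $\exp(O(Dm^3))$ requirements. This proves the claim for (a)–(c).

For (d), fix a subtree $T$ that contains $r$ and has $c(T)\leqslant KH^3/16$, and fix an index $i$. For an edge $e$ of level 0 in $T$, let $T_e$ be the part of $T$ below $e$. We have $w(T_e)=2c(T_e)$. By Lemma 7, $T_e$ meets $R_i$ with probability

$$\frac{1-e^{-q(T_e)}}{2K}\leqslant\min\Bigl\{\frac12,\ \frac{4c(T_e)}{KH^2}\Bigr\}.$$

These events are independent, and $1-u\geqslant e^{-2u}$ for $0\leqslant u\leqslant1/2$. So $T$ misses $R_i\cap V(A)$ with probability at least $\exp(-8c(T)/(KH^2))\geqslant e^{-H/2}$.

The tree $T$ has at most $DH^3/16$ edges in $B$. It therefore misses $R_i\cap V(B)$ with probability at least $1-H^3/(16m)\geqslant1/2$. Altogether $T$ misses $R_i$ with probability at least $e^{-H/2}/2\geqslant1/m$. Hence it meets all groups with probability at most $e^{-k/m}\leqslant\exp(-Dm^5)$.

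Every edge costs at least $1/m$, so $T$ has at most $M:=DH^3m^3$ edges. It is determined by a closed walk from $r$ of length at most $2M$. There are thus at most $(2b+1)^{2M}=\exp(O(DH^3m^4))$ choices of $T$, and the union bound gives (d).

Fix groups satisfying (a)–(d).

*The fractional point.* Define

$$x(e):=\begin{cases}32K\,2^j/b^{j+1}&\text{if }e\text{ has level }j\text{ in }A,\\[2pt]4/b^j&\text{if }e\text{ has level }j\text{ in }B.\end{cases}$$

Each level of $A$ contributes $32K$ to the cost, and each level of $B$ contributes $4m^2$. So $c^\top x=K(32H+36)$. By (d), $\operatorname{opt}(c)/c^\top x=\Omega(H^2)$. It remains to show that $x\in Q_d$.

Let $a^\top x\geqslant\beta$ be a valid inequality of depth at most $d$, and let $F$ be its support. Since $P^\uparrow$ is of blocking type, $a\geqslant0$. It suffices to construct a random $\mathscr R$-tree $T$ such that

$$\Pr[e\in E(T)]\leqslant x(e)\quad\text{for each }e\in F, \tag{2}$$

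for then $a^\top x\geqslant\mathbb E\,a(T)\geqslant\beta$.

Walk down $B$ from $r$. If at least $b/D$ child edges of the current vertex in $B$ lie outside $F$, stop. Otherwise follow a uniformly chosen child edge of $B$ that lies in $F$. The walk uses only edges of $F$, so it stops after at most $d$ steps, at a non-leaf vertex $v$. It uses a given edge of level $j$ with probability at most $((1-1/D)b)^{-j}\leqslant4/b^j$.

Put into $T$ the walk and all child edges of $v$ in $B$ that lie outside $F$. Then (2) holds on $B$. Let $I$ be the set of indices of the groups not yet met. By (c), $|I|<K$.

For each $i\in I$, choose uniformly an edge of level 0 that is open for $i$ and for no other member of $I$. Continue to a leaf of $A$, choosing at each step a uniformly random child edge open for $i$. Add these paths to $T$, which is now an $\mathscr R$-tree.

Given $I$, each edge of $A$ can be used for at most one index. By (a) and (b), an edge $e$ of level $j$ is used with probability at most

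$$\frac{8K}b\Bigl(\frac2{(1-1/H)b}\Bigr)^j\leqslant x(e),$$

because $(1-1/H)^H\geqslant1/4$. This proves (2). □

**Corollary 9.** *For fixed $0<\varepsilon<1$ and $1\leqslant d\leqslant k^{1-\varepsilon}$, the worst-case gap of $Q_d$ on rooted trees with $k$ groups besides the root is $\Omega(\log^2k)$. In particular, this bound holds for $P_1$ strengthened by all lifted set-covering facets.*

By Proposition 6, the exponent of $k$ in the bound on $d$ cannot be raised above 1. When $d=O(\log k)$, our trees have height $O(\log k)$, and on such trees $P_1$ alone has gap $O(\log^2k)$ by [4]. There, all the additional inequalities improve the gap by at most a constant factor.

These bounds are in terms of the number of groups. The trees of Theorem 8 have $k^{O(d+\log k)}$ vertices.

## 4. Extended formulations

We return to general graphs and fix a root group $R_0$. Both extended formulations of [3] use a vector $y\in\mathbb R_+^{R_0}$ with $y(R_0)\geqslant1$.

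- The formulation $P_2$ requires $x(\delta(S))\geqslant y(S\cap R_0)$ for each non-covering set $S$.
- The formulation $P_3$ requires $x=\sum_{r\in R_0}f_r$, where $f_r\geqslant0$ and $f_r(\delta(S))\geqslant y(r)$ for each non-covering set $S$ containing $r$.

Let $z_i$ be the optimal value over $P_i$. Propositions 8 and 11 of [3] give $z_2\geqslant z_1/2$ and $z_3\geqslant\max\{z_1,z_2\}$. The value $z_3$ is the least value of a cut relaxation rooted at a vertex of $R_0$. The next example shows that Theorem 3 cannot be deduced by comparing $P_1$ with it.

**Proposition 10.** *For infinitely many $s$ there is an instance with groups of at most $s$ vertices in which $z_3/z_1=\Omega(\log s)$ for every choice of $R_0$.*

**Proof.** Take a cubic expander on $s$ vertices with unit costs, so that $|\delta(S)|\geqslant\alpha|S|$ whenever $|S|\leqslant s/2$, for a constant $\alpha>0$. Let $h:=\lfloor\log_2(s/6)\rfloor$, and let the groups be the complements of the balls of radius $h$.

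A non-covering set lies in such a ball, so it has at most $s/2$ vertices. Every $\mathscr R$-partition therefore cuts at least $\alpha s/2$ edges, and a constant vector gives $z_1\leqslant3/\alpha$.

The balls of radii $0,\dots,h$ around any $r\in R_0$ are non-covering and have disjoint cuts. So $f_r(E)\geqslant(h+1)y(r)$, and $z_3\geqslant h+1$. □

Nevertheless, the extra variables of $P_3$ do not change the worst case.

**Proposition 11.** *For groups of at most $s$ vertices, and for any rule for choosing $R_0$, the worst-case gap of $P_3$ is exactly $2s$. That of $P_2$ lies between $2s$ and $4s$.*

**Proof.** The upper bounds follow from Theorem 3 and the comparisons above.

For the lower bounds, take the instance and the vector $x$ from the proof of Theorem 3. Choose $r'\in R_0$ and put $y:=\chi^{r'}$. Let $f_{r'}$ be $x$ plus the incidence vector of a path from $r'$ to $r$, and let the other vectors $f_v$ be zero. A non-covering set containing $r'$ either is left by this path or contains $r$, in which case Lemma 2(i) applies. Thus $z_2\leqslant z_3\leqslant Nn/(2s)+n$, and the ratio of $(N-s+1)(n-1)$ to this bound tends to $2s$. □

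Optimizing over $P_1$ is $\mathscr{NP}$-hard [3]. A directed formulation, of the kind suggested at the end of [3], gives the guarantee of Theorem 3 in polynomial time with few variables. Let $\vec P_2$ have $y$ as above and a nonnegative variable $g(u,v)$ for each orientation of each edge. It requires $x(uv)=g(u,v)+g(v,u)$ and

$$g(\delta^{\rm out}(S))\geqslant y(S\cap R_0)\quad\text{for each non-covering set }S. \tag{3}$$

**Proposition 12.** *The projection of $\vec P_2$ into $\mathbb R^E$ contains $P^\uparrow$ and is contained in $P_1$. Its gap is therefore at most $2s$ for groups of at most $s$ vertices.*

**Proof.** Directing an $\mathscr R$-tree away from one of its vertices $r\in R_0$ and taking $y=\chi^r$ satisfies (3), and increasing $g$ preserves (3). Summing (3) over the parts of an $\mathscr R$-partition $\mathscr S$ gives $x(\Delta(\mathscr S))\geqslant y(R_0)\geqslant1$. □

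Inequalities (3) are separated by the flow computation of [3, Theorem 7], with arc capacities $g$.

## 5. Conclusion

For groups of at most $s$ vertices, the partition inequalities have worst-case gap exactly $2s$. The best ratio between a minimum $\mathscr R$-partition and a maximum packing of $\mathscr R$-trees is exactly $s$ times the corresponding ratio for Steiner trees. On rooted trees, valid inequalities of depth $k^{1-\varepsilon}$ leave a gap of $\Omega(\log^2k)$, while those of depth $2k$ leave a gap of at most 2.

We have not determined the exact gap of $P_2$ between $2s$ and $4s$, nor the order of the gap of $Q_d$ when $d=k^{1-o(1)}$. We also do not know whether the counterexample of Proposition 5 has a connected analogue.
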